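\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage{algorithm,algorithmic}

\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Task}{\mathsf{Task}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\reach}{\operatorname{reach}}

\begin{document}

\title{A Short Proof for \LTLf Synthesis Under Reachability and Safety
Environment Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for \LTLf Synthesis Under Env. Specifications}
\institute{}
\maketitle

\begin{abstract}
Aminof, De Giacomo, Di Stasio, Francon, Rubin and Zhu showed that synthesis
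under environment specifications is 2EXPTIME-complete when the task and the
environment specification are each an \LTLf reachability property, an \LTLf
safety property, or a conjunction of one of each. We give a short proof.
The plays that the agent must avoid form a nested difference of four
reachability properties, so four applications of one attractor step, on a
single arena, solve every case. The upper bound is proved from the
definitions. The lower bound is derived, for each case, from the known
hardness of plain \LTLf synthesis.
\end{abstract}

\section{Introduction}

In synthesis under environment specifications, one looks for an agent
strategy that achieves a property $\Task$ against every environment strategy
that enforces a property $\Env$~\cite{AGMR19}. Aminof et al.~\cite{source}
study this problem for properties built from formulas $\varphi$ of Linear
Temporal Logic on finite traces (\LTLf). The \emph{reachability} property
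$\exists\varphi$ asks that some prefix of the play satisfy $\varphi$, and the
\emph{safety} property $\forall\varphi$ asks that all prefixes do. Their most
general case is
\begin{equation}\label{eq:general}
  \Env=\forall\varphi_1\land\exists\varphi_2,
  \qquad
  \Task=\exists\varphi_3\land\forall\varphi_4 .
\end{equation}
Their main theorem says that the problem is 2EXPTIME-complete, also when
either side has only one of its conjuncts. They give seven algorithms. The one
for~\eqref{eq:general} solves five games on four different arenas, and then
assembles a strategy by a case analysis on the history.

The upper bound has since been obtained as a special case of more general
results. Aminof, De Giacomo, Rubin and Vardi~\cite{plus} solve synthesis for
a much richer logic through Emerson--Lei games. The simplest route we know
of, and the closest to ours, is that of De Giacomo, Hagemeier, Hausmann and
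Piterman~\cite{oblig}. They translate Boolean combinations of $\exists\varphi$
and $\forall\varphi$ into deterministic weak automata and solve the resulting
weak games; see also~\cite{fast}.

In this paper, we replace the solution of such games by a Boolean identity
and one lemma. The identity is
\begin{equation}\label{eq:identity}
  \Env\land\lnot\Task \;=\;
  \exists\varphi_2\setminus
  \Bigl((\exists\lnot\varphi_1\cup\exists\varphi_3)\setminus
  \bigl(\exists\lnot\varphi_4\setminus\exists\lnot\varphi_1\bigr)\Bigr).
\end{equation}
The lemma says that each level of this expression costs one attractor
computation, which extends the strategies of both players at once. After four
levels we have either the required agent strategy, or an environment strategy
that enforces $\Env$ and defeats every agent.

The tools are classical. Nested differences go back to
Hausdorff~\cite{Hausdorff}, and alternating between the attractors of the two
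players is the standard way to solve weak parity games~\cite{Chatterjee,LT00}.
Our arena, a product of automata with absorbing states, is the one used
in~\cite{plus,oblig}. That an environment strategy for $\Env\land\lnot\Task$
refutes realizability is the idea behind the reduction in~\cite{AGMR19}. Our
contribution is the proof obtained by organizing these tools
around~\eqref{eq:identity}. The only result we use without proof is the
hardness of plain \LTLf synthesis~\cite{DV15}, on which the lower bounds
of~\cite{source,plus} also rest.

\section{Preliminaries}

\paragraph{\LTLf.}
Let $\Sigma=2^{\mathit{Prop}}$ for a finite set $\mathit{Prop}$ of atoms.
Formulas are built from atoms with $\lnot$, $\land$, $\Next$ (next) and
$\Until$ (until)~\cite{DV13}. We write the usual semantics in recursive form.
The empty word $\epsilon$ satisfies no formula. On a non-empty word $zw$, with
$z\in\Sigma$ and $w\in\Sigma^*$, the Boolean connectives have their usual
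meaning, and
\begin{itemize}
\item $zw\models a$ iff $a\in z$, for an atom $a$;
\item $zw\models\Next\psi$ iff $w\models\psi$;
\item $zw\models\psi\Until\chi$ iff $zw\models\chi$, or both
      $zw\models\psi$ and $w\models\psi\Until\chi$.
\end{itemize}

\paragraph{Properties.}
A \emph{property} is a subset of $\Sigma^\omega$; connectives between
properties denote set operations. The property $\exists\varphi$ consists of
the infinite words with a non-empty finite prefix satisfying $\varphi$, and
$\forall\varphi$ is the complement of $\exists\lnot\varphi$. Both
$\exists\true$ and $\forall\true$ equal $\Sigma^\omega$, which we also write
as $\true$.

\paragraph{Arenas.}
An \emph{arena} $\D=(\Sigma,Q,\iota,\delta)$ has a finite state set $Q$, an
initial state $\iota$, and a transition function $\delta:Q\times\Sigma\to Q$.
A \emph{path} is an infinite sequence $q_0q_1\dots$ with
$q_{i+1}=\delta(q_i,z_i)$ for some letters $z_i$. If $q_0=\iota$, it is the
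\emph{run} of the word $z_0z_1\dots$. A set $T\subseteq Q$ is \emph{closed} if
no transition leaves it. We write $\reach(T)$ for the set of paths that
visit~$T$.

\section{Problem Description}

\paragraph{Strategies.}
The atoms are partitioned into a set $\Y$, owned by the agent, and a set $\X$,
owned by the environment. In round $i$ the agent picks $Y_i\subseteq\Y$ and
then the environment picks $X_i\subseteq\X$. This produces the \emph{play}
$(Y_0\cup X_0)(Y_1\cup X_1)\dots$. The play \emph{follows} an agent strategy
$\sigma_\ag:(2^\X)^*\to2^\Y$ if $Y_i=\sigma_\ag(X_0\dots X_{i-1})$ for all
$i$. It follows an environment strategy $\sigma_\env:(2^\Y)^+\to2^\X$ if
$X_i=\sigma_\env(Y_0\dots Y_i)$ for all $i$. A strategy \emph{enforces} a
property if all plays following it have that property. It is
\emph{finite-state} if a finite transducer computes it.

\begin{definition}
A strategy $\sigma_\ag$ \emph{enforces $\Task$ under $\Env$} if, for every
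$\sigma_\env$ enforcing $\Env$, the unique play that follows both strategies
is in $\Task$. The \emph{synthesis problem} is to return a finite-state such
$\sigma_\ag$, or to report that there is none.
\end{definition}

The following is Theorem~2 of~\cite{source}.

\begin{theorem}\label{thm:main}
Fix for each of $\Task$ and $\Env$ one of the forms $\exists\varphi$,
$\forall\varphi$, $\exists\varphi\land\forall\varphi'$, with
$\varphi,\varphi'$ ranging over \LTLf. The resulting synthesis problem is
2EXPTIME-complete. The same holds with $\Env=\true$.
\end{theorem}

In~\cite{source}, $\Env$ is required to be enforceable by the environment. Our
algorithm does not need this assumption, and our hard instances satisfy it.

\section{Building Blocks for the Algorithm}

\paragraph{An arena for $\exists\varphi$.}
The translation of \LTLf into deterministic automata is well
known~\cite{DV15}. For completeness we include a proof, by the reversal
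argument familiar from alternating automata~\cite{CKS}.

\begin{lemma}\label{lem:arena}
Given an \LTLf formula $\varphi$, one can build in double-exponential time an
arena and a closed set $F$ such that an infinite word is in $\exists\varphi$
iff its run visits $F$.
\end{lemma}

\begin{proof}
Let $S$ be the set of subformulas of $\varphi$, and let
$t(w)=\{\psi\in S: w\models\psi\}$, so that $t(\epsilon)=\emptyset$. For each
letter $z$, the semantic clauses define a map $g_z:2^S\to2^S$ with
$t(zw)=g_z(t(w))$. Take the subsets of $2^S$ as states, and put
\[
  \iota=\{s\subseteq S:\varphi\in s\},\qquad
  \delta(q,z)=g_z^{-1}(q),\qquad
  F=\{q:\emptyset\in q\}.
\]
Then $\iota\notin F$. The state reached on $u=z_0\dots z_k$ is
$(g_{z_0}\circ\dots\circ g_{z_k})^{-1}(\iota)$. It contains $\emptyset$ iff
$t(u)\in\iota$, that is, iff $u\models\varphi$. Finally, make every state of
$F$ loop on all letters. This changes no run up to its first visit to $F$.
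\qed
\end{proof}

\paragraph{Games over an arena.}
Write $\bar p$ for the opponent of a player $p\in\{\ag,\env\}$. A \emph{move}
of the agent is a set $Y\subseteq\Y$; it \emph{allows} the letters $Y\cup X$
with $X\subseteq\X$. A move of the environment is a function $h:2^\Y\to2^\X$;
it allows the letters $Y\cup h(Y)$ with $Y\subseteq\Y$. A move \emph{leads
from $q$ into} $W\subseteq Q$ if $\delta(q,z)\in W$ for every letter $z$ it
allows. Negating the two quantifiers over $Y$ and $X$ gives:
\begin{itemize}
\item[$(*)$] if $p$ has no move leading from $q$ into $W$, then $\bar p$ has a
move leading from $q$ into $Q\setminus W$.
\end{itemize}
One scan of the letters finds the one move or the other.

A \emph{positional strategy} $f_p$ assigns a move of $p$ to each state. A path
\emph{follows} $f_p$ if each of its steps, from a state $q$, is taken on a
letter allowed by $f_p(q)$. By tracking the current state from $\iota$, we
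turn $f_p$ into a finite-state strategy $\textsc{Strategy}(f_p)$. The run of
any play following $\textsc{Strategy}(f_p)$ follows $f_p$.

An \emph{objective} is a set of paths. It is \emph{prefix-independent} if
deleting a finite prefix of a path never affects membership. This holds for
$\reach(T)$ when $T$ is closed, and it is preserved by Boolean operations.

\begin{definition}
A triple $(W,f_\ag,f_\env)$ \emph{solves} an objective $\alpha$ \emph{for} $p$
if every path that starts in $W$ and follows $f_p$ is in $\alpha$, and no path
that starts outside $W$ and follows $f_{\bar p}$ is in $\alpha$.
\end{definition}

\paragraph{Solving a difference.}
Suppose that $\alpha$ has been solved for $\bar p$. To achieve
$\reach(T)\setminus\alpha$, player $p$ has to enter $T$ at a state where
$\bar p$ loses $\alpha$. Algorithm~\ref{alg:extend} finds the states from which
$p$ can force this, and updates the triple $(W,f_\ag,f_\env)$ in place.

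\begin{algorithm}[ht]
\caption{$\textsc{Extend}(p,T)$}\label{alg:extend}
\begin{algorithmic}[1]
\STATE $W:=T\setminus W$
\WHILE{$p$ has a move $m$ leading from some $q\notin T\cup W$ into $W$}
  \STATE $f_p(q):=m$;\quad $W:=W\cup\{q\}$
\ENDWHILE
\STATE for each $q\notin T\cup W$, set $f_{\bar p}(q)$ to a move leading from
       $q$ into $Q\setminus W$
\end{algorithmic}
\end{algorithm}

The moves in Line~5 exist by $(*)$. The loop runs at most $|Q|$ times, so the
procedure takes time polynomial in $|Q|$ and $|\Sigma|$.

\begin{lemma}\label{lem:extend}
Let $T$ be closed and $\alpha$ prefix-independent. If the triple solves
$\alpha$ for $\bar p$ before the call $\textsc{Extend}(p,T)$, then it solves
$\reach(T)\setminus\alpha$ for $p$ afterwards.
\end{lemma}

\begin{proof}
Let $V$ be the old value of $W$. After the call, $W\cap T=T\setminus V$. The
strategies are unchanged on the closed set $T$, so a path following a new
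strategy follows the old one from its first visit to $T$ onwards.

Consider a path that starts in $W$ and follows $f_p$. While it is outside $T$,
each step goes to a state that was put in $W$ earlier. Hence it reaches
$W\cap T=T\setminus V$. The suffix from there is not in $\alpha$, so the path
is in $\reach(T)\setminus\alpha$.

Consider a path that starts outside $W$ and follows $f_{\bar p}$. By Line~5,
it either never visits $T$, or first visits it in $T\setminus W=T\cap V$. In
the latter case the suffix from there is in $\alpha$, and so is the path.
In neither case is the path in $\reach(T)\setminus\alpha$.
\qed
\end{proof}

\section{Upper Bound for All Tasks and Env Specs}

Filling in missing conjuncts with $\exists\true$ or $\forall\true$ brings
every case of Theorem~\ref{thm:main} into the form~\eqref{eq:general}.
Algorithm~\ref{alg:main} handles this form by reading~\eqref{eq:identity} from
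the inside out.

\begin{algorithm}[ht]
\caption{$\Task=\exists\varphi_3\land\forall\varphi_4$,
$\Env=\forall\varphi_1\land\exists\varphi_2$}\label{alg:main}
\begin{algorithmic}[1]
\STATE apply Lemma~\ref{lem:arena} to $\lnot\varphi_1$, $\varphi_2$,
       $\varphi_3$, $\lnot\varphi_4$, obtaining closed sets $F_1,\dots,F_4$
\STATE let $\D$ be the synchronous product of the four arenas, and $T_i$ the
       set of its states whose $i$th component is in $F_i$
\STATE $W:=\emptyset$; choose $f_\ag,f_\env$ on $\D$ arbitrarily
\STATE $\textsc{Extend}(\ag,T_1)$; \ $\textsc{Extend}(\env,T_4)$; \
       $\textsc{Extend}(\ag,T_1\cup T_3)$; \ $\textsc{Extend}(\env,T_2)$
\STATE \textbf{if} $\iota\in W$ \textbf{return} ``Unrealizable''
       \textbf{else return} $\textsc{Strategy}(f_\ag)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Env$ and $\Task$ be as in~\eqref{eq:general}. At the end of
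Algorithm~\ref{alg:main}:
\begin{enumerate}
\item if $\iota\notin W$, then $\textsc{Strategy}(f_\ag)$ enforces $\Task$
      under $\Env$;
\item if $\iota\in W$, then $\textsc{Strategy}(f_\env)$ enforces
      $\Env\land\lnot\Task$, and no agent strategy enforces $\Task$ under
      $\Env$.
\end{enumerate}
The algorithm runs in double-exponential time.
\end{theorem}

\begin{proof}
The triple in Line~3 solves the empty objective for the environment. The sets
$T_i$ and $T_1\cup T_3$ are closed. By Lemma~\ref{lem:extend}, the four calls
therefore solve, in turn, the following prefix-independent objectives.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{objective} & \text{for} & \text{plays whose run is in it}\\ \hline
\alpha_1=\reach(T_1) & \ag & \lnot\forall\varphi_1\\
\alpha_2=\reach(T_4)\setminus\alpha_1 & \env &
   \forall\varphi_1\land\lnot\forall\varphi_4\\
\alpha_3=\reach(T_1\cup T_3)\setminus\alpha_2 & \ag &
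   \lnot\forall\varphi_1\lor\Task\\
\alpha_4=\reach(T_2)\setminus\alpha_3 & \env & \Env\land\lnot\Task
\end{array}
\]
Each entry of the last column follows from Lemma~\ref{lem:arena} and the entry
above it. The third uses distributivity:
$(\lnot\forall\varphi_1\lor\exists\varphi_3)\land
(\lnot\forall\varphi_1\lor\forall\varphi_4)=\lnot\forall\varphi_1\lor\Task$.
The fourth is the identity~\eqref{eq:identity}.

If $\iota\notin W$, no play following $\textsc{Strategy}(f_\ag)$ is in
$\Env\land\lnot\Task$. Against an environment strategy that enforces $\Env$,
the play is in $\Env$, and hence in $\Task$.

If $\iota\in W$, every play following $\textsc{Strategy}(f_\env)$ is in
$\Env\land\lnot\Task$. This strategy thus enforces $\Env$, and every agent
strategy fails $\Task$ against it.

For an input of length $n$ we have $|\Sigma|\le2^n$ and
$|Q|\le2^{2^{O(n)}}$, and Lines~2--5 take time polynomial in these numbers.
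\qed
\end{proof}

\paragraph{Comparison to earlier algorithms.}
Unlike Algorithm~7 of~\cite{source}, Algorithm~\ref{alg:main} never restricts
the product or adds flags or sinks to it, and it has no strategies to combine
at the end. The algorithms of~\cite{oblig} solve an arbitrary weak game. For
this they use a nested fixpoint, or alternate safety and reachability
computations until they stabilize, or solve one game per strongly connected
component. Here~\eqref{eq:identity} fixes the whole computation in advance, as
four steps of the same kind. There is no outer iteration to justify and no
analysis of components. Nor is a determinacy theorem needed to pass from
$\Env\to\Task$ to synthesis under $\Env$, since Lemma~\ref{lem:extend}
constructs the environment's strategy.

\section{Lower Bound for Each Task and Env Spec}

We use the hardness of plain \LTLf synthesis, stated with the agent moving
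first as in~\cite{source,plus}.

\begin{theorem}[De Giacomo and Vardi~\cite{DV15}]\label{thm:dv}
Given $\X$, $\Y$ and an \LTLf formula $\varphi$, it is 2EXPTIME-hard to decide
whether some agent strategy enforces $\exists\varphi$.
\end{theorem}

Each form of $\Env$ can express $\true$, so we take $\Env=\true$. By
Theorem~\ref{thm:upper}, finite-state strategies suffice, so solving the
synthesis problem decides whether the agent can enforce $\Task$. Since
$\exists\varphi=\exists\varphi\land\forall\true$, Theorem~\ref{thm:dv} settles
two of the three forms of $\Task$.

For safety tasks we exchange the players. By Theorem~\ref{thm:upper}, the
agent cannot enforce $\exists\varphi$ iff the environment can enforce
$\forall\lnot\varphi$. Consider a new game in which the agent owns $\X$ and
the environment owns $\Y$. To a new play
$\pi'=(X_0\cup Y_0)(X_1\cup Y_1)\dots$ associate its \emph{shift}
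$\pi=(Y_0\cup X_1)(Y_1\cup X_2)\dots$. A new agent strategy is a function
$(2^\Y)^*\to2^\X$, that is, a first move $X_0$ together with an old
environment strategy. The shifts of the plays following the former are exactly
the plays following the latter.

Let $\mu=\Next\true$, which holds at all positions but the last. Define a
linear-size translation $\psi\mapsto\psi'$ that commutes with $\lnot$ and
$\land$ and satisfies, for $y\in\Y$ and $x\in\X$,
\[
  y'=y,\quad x'=\Next x,\quad
  (\Next\psi)'=\Next(\mu\land\psi'),\quad
  (\psi\Until\chi)'=\psi'\Until(\mu\land\chi').
\]
By induction on $\psi$, for all $0\le i\le k$,
\[
  \pi_i\dots\pi_k\models\psi
  \quad\text{iff}\quad
  \pi'_i\dots\pi'_{k+1}\models\psi' .
\]
For atoms this is the definition of the shift. For $\Next$ and $\Until$, the
conjunct $\mu$ confines the witnessing position to at most $k$, where the
induction hypothesis applies. As $\mu$ fails exactly on the prefix of length
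one, $\pi\in\forall\lnot\varphi$ iff $\pi'\in\forall\lnot(\mu\land\varphi')$.

Hence the new agent can enforce $\forall\lnot(\mu\land\varphi')$ iff the old
agent cannot enforce $\exists\varphi$. Since 2EXPTIME is closed under
complement, safety tasks are 2EXPTIME-hard as well. Together with
Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}

We have obtained the upper bound for all the cases of~\cite{source} from the
identity~\eqref{eq:identity} and Lemma~\ref{lem:extend}. The logic enters this
argument only through Lemma~\ref{lem:arena}. Thus Algorithm~\ref{alg:main}
also applies when the four finite-trace properties are given by deterministic
finite automata, and it then runs in time polynomial in their transition
tables.

\end{document}
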